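# DISCOUNTED BRANCHING BANDITS HAVE NO SMALL LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an exact linear description of the achievable region of a discounted branching bandit with $N$ states generally needs exponentially many inequalities, even with auxiliary variables, although $O(N^2)$ suffice under the average cost criterion. For every multiclass $M/M/1$ queue with $N$ classes and distinct service rates, and for all but finitely many discount rates, the number needed is $2^{N/2}$, up to a factor polynomial in $N$.

## I. INTRODUCTION

Scheduling problems that are solved by priority rules can also be solved by linear programming. Coffman and Mitrani [CoM80] described the performance vectors achievable in a multiclass $M/M/1$ queue by one inequality for each set of classes, and Shanthikumar and Yao [ShY92] explained such descriptions in terms of polymatroids. Bertsimas and Niño-Mora [BeN96] obtained a description of the same exponential size for the branching bandits of Weiss [Wei88], with or without discounting. For the average cost criterion, auxiliary variables make a much shorter description possible. Bertsimas, Paschalidis and Tsitsiklis found one with $O(N^2)$ variables and constraints, first for the queue with $N$ classes [BPT94] and then for branching bandits with $N$ states [BPT95].

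The inductive proof of the index theorem in [Tsi94] suggests that the discounted problem should be equally simple. That proof removes one state at a time by absorbing its plays into composite plays, and it needs almost no change when the bandits branch. For given rewards, it passes through only $N$ reduced bandits. As the rewards vary, however, any of the $2^N$ sets of states may be the one removed first. Can a single small linear program stand in for all of these reductions?

This paper shows that it cannot. The obstruction lies in the durations of the composite plays, whose laws the proof in [Tsi94] never has to examine. We obtain an exponential lower bound for generic branching bandits. For the multiclass $M/M/1$ queue we need no generic choice of the rates, and we determine the exponent exactly. We know of no earlier superpolynomial bound for the achievable region of a scheduling problem that is solved by an index rule.

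Exponential bounds on the size of linear descriptions are known for the traveling salesman and matching polytopes [FMP15, Rot17] and, by a counting argument that exhibits no example, for some matroid polytopes [Rot13]. Our method is closer to that of [FRT12] and [GRT15], which treat polytopes with algebraically independent coordinates. That hypothesis fails for the $M/M/1$ queue, whose region depends algebraically on $2N+1$ parameters. We use a weaker kind of independence, together with a dimension count borrowed from algebraic complexity theory [Str74, HeS80, ShS97, Lok06].

Section II sets up the model and proves the general bound. Section III treats the queue. Section IV considers semidefinite and approximate descriptions.

## II. THE BRANCHING BANDIT MODEL

All bandits share a state space $\mathcal X$ with $N$ elements, and a finite initial population is given. Playing a bandit in state $x$ takes a random time $T(x)>0$. The bandit is then replaced by a finite, possibly empty, random collection of offspring. The joint law of the duration and the offspring depends only on $x$, and different plays are independent. A policy chooses the next play on the basis of the past. It may randomize, and it may stop for good.

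Given a discount rate $\beta>0$ and a policy, let
$$z(x)=E\int_0^\infty e^{-\beta t}\,1\{\text{a play in state }x\text{ is under way at time }t\}\,dt .$$
As in [Tsi94], rewards can be taken to accrue at constant rates $r(x)$, so the policy earns $\sum_x r(x)z(x)$. The *achievable region* $P_\beta$ is the bounded set of all such vectors $z$.

A *formulation* of a bounded set $P\subset\mathbb R^N$ is a system of linear equations and weak inequalities, in $z$ and any number of auxiliary variables, whose solution set projects onto $P$. Its coefficients may be arbitrary real numbers. The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a formulation.

For $S\subset\mathcal X$, suppose that we play only bandits whose states are in $S$, until none is left. Let $B_S\le\infty$ be the duration of this composite play. It is the sum of the durations of those members of the family trees that lie in $S$ together with all their ancestors, so its law does not depend on the order of play. We define
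$$L_S(\beta)=E\big[e^{-\beta B_S};\,B_S<\infty\big],\qquad \delta_S=\sup\{t\ge 0: L_S(-t)<\infty\}.$$
We say that the *decay rate* $\delta_S$ is *attained* if $\delta_S<\infty$ and $L_S(-\delta_S)<\infty$. For $M\ge2$, we write
$$\ell(M)=\sqrt{M/(2\log_2M)}.$$
A subset of $(0,\infty)$ will be called *discrete* if it has no accumulation point in $(0,\infty)$.

**Theorem 2.1:** Suppose that $M\geq 2$ sets of states have decay rates that are attained and distinct. Then $\mathrm{xc}(P_\beta)>\ell(M)-N$ for every $\beta>0$ outside a discrete set.

**Proof:** By a *vertex sum* of a polytope we mean the sum of some of the coordinates of one of its vertices. We first show that a small formulation forces a relation among vertex sums. A polynomial is *multilinear* if it has degree at most one in each variable.

**Lemma 2.1:** For each $N$ and $M\ge2$, there is a finite set $\mathcal Q$ of nonzero multilinear polynomials with integer coefficients that has the following property. If $P\subset\mathbb R^N$ is a polytope with $\mathrm{xc}(P)\le\ell(M)-N$, and $v_1,\dots,v_M$ are vertex sums of $P$, then $Q(v_1,\dots,v_M)=0$ for some $Q\in\mathcal Q$.

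**Proof:** Take a formulation with $s\le \ell(M)-N$ inequalities, and let $y\in\mathbb R^s$ be the vector of their slacks. A direction that preserves both the equations and $y$ must preserve $z$, because $P$ is bounded. Thus $z$ is an affine function of $y$, and
$$P=\{Cy+d:\ Ay=b,\ y\ge0\},$$
where the rows of $A$ are linearly independent. Let $\xi$ be the list of the entries of $A,b,C,d$. Its length $m$ satisfies
$$m\le(s+N)(s+1)\le M/(2\log_2M).$$

Every vertex of $P$ is the image of a basic feasible solution. By Cramer's rule,
$$v_j=p_j(\xi)/q_j(\xi),\qquad q_j(\xi)\ne0,$$
where $p_j$ and $q_j$ are integer polynomials of degree at most $s+1$. They are determined by the dimensions of $A$, a basis, and a set of coordinates. Hence there are only finitely many possibilities for the list $(p_1,q_1,\dots,p_M,q_M)$.

Fix such a list and consider the $2^M$ polynomials
$$\prod_{j\in I}p_j\prod_{j\notin I}q_j,\qquad I\subset\{1,\dots,M\}.$$
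They have degree at most $M(s+1)$, so they lie in a space of dimension at most
$$(M(s+1)+1)^m<M^{2m}\le2^M .$$
They therefore satisfy a nontrivial linear relation, with integer coefficients $c_I$. Evaluating it at $\xi$ and dividing by $\prod_jq_j(\xi)$ gives $\sum_Ic_I\prod_{j\in I}v_j=0$. We form $\mathcal Q$ by choosing one relation for each list. **q.e.d.**

Number the given sets $S_1,\dots,S_M$ so that their decay rates satisfy $\delta_1>\dots>\delta_M$, and put
$$v_j(\beta)=\big(1-L_{S_j}(\beta)\big)/\beta .$$
This is the maximum of $\sum_xz(x)$ over the face of $P_\beta$ on which $z$ vanishes outside $S_j$. If $P_\beta$ has a formulation, then it is a polytope and $v_j(\beta)$ is one of its vertex sums. The functions $v_j$ are analytic on $(0,\infty)$. By Lemma 2.1, it is enough to show that $Q(v_1,\dots,v_M)$ is not identically zero when $Q$ is nonzero and multilinear.

We use induction on the largest $j$ such that $Q$ involves $v_j$. The case of a constant is clear. Write $Q=Q_0+v_jQ_1$, where $Q_0$ and $Q_1\neq0$ involve only $v_1,\dots,v_{j-1}$. As functions of $\beta$, both are meromorphic in the half-plane $\mathrm{Re}\,\beta>-\delta_{j-1}$, where $\delta_0=\infty$. By the induction hypothesis, $Q_1$ is not the zero function.

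If $Q$ vanished identically, the formula $L_{S_j}=1+\beta Q_0/Q_1$ would continue $L_{S_j}$ meromorphically past $-\delta_j$. That point could not be a pole, since $L_{S_j}(-\delta_j)<\infty$. Thus $L_{S_j}$ would be analytic there. This contradicts Landau's theorem, by which the Laplace transform of a nonnegative measure is singular at its abscissa of convergence [Wid41, Chapter II, Section 5]. **Q.E.D.**

For ordinary discrete-time Markov bandits, $L_S$ is rational in $e^{-\beta}$ and no decay rate is attained. Once the bandits can multiply, the hypothesis of Theorem 2.1 becomes the typical case.

**Theorem 2.2:** Let $N\geq2$ and let the initial population be nonempty. Assume that:

a) durations and numbers of offspring are bounded;

b) the expected number of offspring of each play is less than one;

c) for all $x,y\in\mathcal X$, a play in state $x$ has positive probability of leaving at least two offspring in state $y$.

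Replace each $T(x)$ by $\theta_xT(x)$. Then, for almost every $\theta\in(0,\infty)^N$ and every $\beta$ outside a discrete set depending on $\theta$,
$$\mathrm{xc}(P_\beta)>\frac{2^{N/2}}{2\sqrt N}-N .$$

**Proof:** Fix a state that is present initially, and let $S$ be one of the $2^{N-1}$ sets containing it. For $x\in S$ and $t\ge0$, let $u_x(t)\geq1$ be the value of $E[e^{tB_S}]$ when the initial population is a single bandit in state $x$. By (b), $B_S$ is almost surely finite. If $n_y$ denotes the number of offspring in state $y$, define
$$G_t(u)_x=E\Big[e^{t\theta_xT(x)}\prod_{y\in S}u_y^{n_y}\Big],\qquad x\in S .$$
The $k$th iterate of $G_t$, started from the vector of ones, accounts for the first $k$ generations. These iterates increase to $u(t)$, which is a fixed point. Hence $u(t)$ is finite if and only if $G_t(w)\le w$ for some finite $w\ge1$.

By (b), the vector $w$ with all entries $1+\epsilon$ satisfies $G_0(w)<w$ in every coordinate when $\epsilon$ is small. By continuity, $\delta_S>0$. Next, for $x,y\in S$ we have
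$$u_x(t)\ge u_y(t)^2\,E\big[e^{t\theta_xT(x)};\,n_y\ge2\big].$$
By (c), the entries of $u(t)$ are all finite or all infinite, and $L_S(-t)$ is finite exactly when they are. In that case, taking $y=x$ gives
$$1\le u_x(t)\le 1\big/E\big[e^{t\theta_xT(x)};\,n_x\ge2\big].$$
The right side decreases to zero with $t$. Thus $\delta_S$ is finite and, by monotone convergence, attained.

Now decrease $\theta_x$ for one $x\in S$, and let $G'_t$ be the new map. Let $t$ be the old decay rate, let $u$ be the old vector $u(t)$, and put $w=G'_t(u)$. Then $1\le w\le u$ and $w_x<u_x$. By (c), we have $G'_t(w)<G'_t(u)=w$ in every coordinate. This persists when $t$ is slightly increased, so the decay rate has strictly increased.

Thus $\delta_S$ is strictly monotone in $\theta_x$ when $x\in S$, and it does not depend on $\theta_x$ otherwise. If $x$ belongs to exactly one of two sets, their decay rates agree for at most one value of $\theta_x$, the other coordinates being fixed. By Fubini's theorem, the $2^{N-1}$ decay rates are distinct for almost every $\theta$, and Theorem 2.1 applies. **Q.E.D.**

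## III. THE MULTICLASS QUEUE

Customers of class $i\in\mathcal N=\{1,\dots,N\}$ arrive in independent Poisson streams of rates $\lambda_i>0$ and have exponential service requirements of rates $\mu_i>0$. There is one server. Preemption and idling are allowed, and the system starts empty. We do not assume stability.

This is a branching bandit with one state for each class and one for idling. A play lasts until the next arrival or departure. Let $R_\beta\subset\mathbb R^N$ be the set of achievable vectors $(z_1,\dots,z_N)$ of discounted service times, and write $z(S)=\sum_{i\in S}z_i$. The discounted mean queue length of class $i$ is $\lambda_i/\beta^2-\mu_iz_i/\beta$. Using queue lengths as coordinates, as is done for average cost, therefore leaves the extension complexity unchanged.

We recall the standard description of this region; compare [ShY92, BeN96]. Let $f(S)$ be the discounted busy time of a nonidling server that sees only the classes in $S$. No policy gives more service to $S$ by any given time than this server does. Hence $z(S)\le f(S)$, with equality when $S$ has priority. Under a priority order in which both $A\cap B$ and $A\cup B$ are initial segments,
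$$f(A)+f(B)\ge z(A)+z(B)=f(A\cap B)+f(A\cup B).$$
So $f$ is submodular, and it is clearly nondecreasing. Write $f(i\mid U)=f(U\cup\{i\})-f(U)$. By [Edm70], the vertices of
$$\{z\ge0:\ z(S)\le f(S)\ \text{ for all }S\subset\mathcal N\}\tag{3.1}$$
are obtained by ordering a subset of $\mathcal N$ and setting $z_i=f(i\mid U_i)$ on that subset, where $U_i$ is the set of predecessors of $i$, and $z_i=0$ elsewhere. Each is achieved by a priority rule that ignores the remaining classes. Thus $R_\beta$ is the polytope (3.1), and each $f(S)$ is a vertex sum.

To compute $f(S)$ for nonempty $S$, let $\lambda_S=\sum_{i\in S}\lambda_i$, let $b$ be the Laplace transform at $\beta$ of a busy period of the classes in $S$, and put $\eta_S=\beta+\lambda_S(1-b)$. The discounted idle time $I$ satisfies $I=(1+\lambda_SbI)/(\beta+\lambda_S)$, and therefore
$$f(S)=\frac1\beta-\frac1{\eta_S}.\tag{3.2}$$
The busy period equation is $\lambda_Sb=\sum_{i\in S}\lambda_i\mu_i/(\mu_i+\eta_S)$. It says that $\eta_S$ solves $\psi_S(\eta)=\beta$, where
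$$\psi_S(\eta)=\eta-\lambda_S+\sum_{i\in S}\frac{a_i}{\eta+\mu_i},\qquad a_i=\lambda_i\mu_i>0 .\tag{3.3}$$
Since $\psi_S$ is convex on $[0,\infty)$ and $\psi_S(0)=0$, this is the only positive root, and it is analytic in $\beta>0$.

**Theorem 3.1:** Let $N\ge10$. For any arrival rates and any distinct service rates,
$$\frac{2^{N/2}}{\sqrt{8N}}-N<\mathrm{xc}(R_\beta)\le 2N\,2^{N/2}$$
for all but finitely many $\beta>0$. The exceptional values are algebraic over the field generated by the rates. The upper bound holds for all rates and all $\beta$.

**Proof:** Decay rates may now coincide, so we replace Landau's theorem by Galois theory. The facts about permutation groups that we use can be found in [DiM96]. For the moment, we regard $\beta$ as an indeterminate.

**Lemma 3.1:** For nonempty $S$, the Galois group of the equation $\psi_S(\eta)=\beta$ over $\mathbb C(\beta)$ is the full symmetric group on its $|S|+1$ roots.

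**Proof:** This group is the monodromy group of the rational function $\psi=\psi_S$, and it is transitive. A primitive group that contains a transposition is symmetric, so we verify these two properties.

To the right of its largest finite pole, $\psi$ has positive second derivative and tends to $+\infty$ at both ends. Let $\beta^*$ be its minimum there. The equation $\psi=\beta^*$ has a double root at the minimizer. It also has a root in each of the $|S|-1$ gaps between consecutive poles. This accounts for all the roots, so a small loop around $\beta^*$ acts as a transposition.

If the group were imprimitive, Lüroth's theorem would give $\psi=\varphi\circ\chi$, with $\varphi$ and $\chi$ rational and of degree at least two. All poles of $\psi$, including the one at infinity, are simple. After composing $\chi$ with a Möbius map, we may therefore assume that $\chi(\eta)=\eta+o(1)$ and $\varphi(y)=y+O(1)$ at infinity. Each finite pole of $\chi$ is then a pole of $\psi$ with the same residue. Hence
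$$\chi(\eta)=\eta+\sum_{i\in J}\frac{a_i}{\eta+\mu_i}$$
for some nonempty $J\subset S$. In particular, $\chi'$ is real and less than one on the real line.

The poles of $\varphi$ are simple, so it has a finite pole $y_0$, say with residue $c$. The solutions $\zeta$ of $\chi(\zeta)=y_0$ are poles of $\psi$, so they are real and simple. The residues $c/\chi'(\zeta)$ of $\psi$ are positive, so the numbers $\chi'(\zeta)$ all have the same sign. The residue theorem, applied to $1/(\chi-y_0)$, gives
$$\sum_\zeta\frac1{\chi'(\zeta)}=1 .$$
The common sign is therefore positive. But then every term of this sum exceeds one, a contradiction. **q.e.d.**

Let class 1 have the smallest service rate. Since $N\ge10$, we can choose $M=2^{N-2}$ distinct sets $S_1,\dots,S_M$, each containing class 1 and at least five other classes. Let $\Omega_j$ be the set of roots of $\psi_{S_j}(\eta)=\beta$, viewed as analytic functions near a point $\beta_0>0$ at which no equation has a multiple root. Let $\Gamma$ be the Galois group of the field that all these roots generate over $\mathbb C(\beta)$. Let $\mathcal A_j$ be the alternating group on $\Omega_j$.

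**Lemma 3.2:** The group $\Gamma$ contains $\mathcal A_1\times\dots\times\mathcal A_M$.

**Proof:** By Lemma 3.1, the commutator subgroup $\Gamma'$ projects onto each $\mathcal A_j$. We first show that it projects onto $\mathcal A_j\times\mathcal A_k$ when $j\ne k$.

Suppose not. These groups are simple, so Goursat's lemma shows that the image is the graph of an isomorphism. Their degrees are at least seven, so the isomorphism is induced by a bijection between $\Omega_j$ and $\Omega_k$. Identify the two sets by this bijection. If an element of $\Gamma$ acts on them as $(g,h)$, it normalizes the diagonal. Then $h^{-1}g$ centralizes the alternating group, and $g=h$.

Corresponding roots $\eta\in\Omega_j$ and $\eta'\in\Omega_k$ thus have the same stabilizer in $\Gamma$. Since $\beta$ is a rational function of each, we get $\mathbb C(\eta)=\mathbb C(\eta')$. It follows that $\psi_{S_j}=\psi_{S_k}\circ\chi$ for some Möbius map $\chi$.

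The point $\chi(\infty)$ is a pole of $\psi_{S_k}$. If it is the finite pole $-\mu_i$, the behavior at infinity forces $\chi(\eta)=-\mu_i+a_i/(\eta-\eta_0)$. Here $\eta_0$ is a pole of $\psi_{S_j}$ and is real. Then $\chi'<0$ on the real line, and the other finite poles of $\psi_{S_k}\circ\chi$ have negative residues, contrary to (3.3). So $\chi(\infty)=\infty$, and the behavior at infinity shows that $\chi$ is a translation. Both functions have $-\mu_1$ as their largest finite pole, so $\chi$ is the identity. This gives $S_j=S_k$, a contradiction.

We finish with a standard argument; see [Rib76]. Fix $j$. For $k\neq j$, let $H_k$ be the normal subgroup of $\Gamma'$ consisting of the elements that act trivially on $\Omega_k$. We have shown that $H_k$ projects onto $\mathcal A_j$. The iterated commutator of the groups $H_k$, $k\ne j$, lies in all of them. It still projects onto $\mathcal A_j$, because $\mathcal A_j$ is its own commutator subgroup. Thus $\Gamma'$ contains the factor $\mathcal A_j$. **q.e.d.**

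Let $Q$ be a multilinear integer polynomial, and let $h(\beta)=Q(f(S_1),\dots,f(S_M))$. Suppose that $h$ is identically zero. Applying the elements of $\Gamma$ and using (3.2) and Lemma 3.2, we find that $Q$ vanishes on the Cartesian product of the sets
$$\{1/\beta-1/\eta:\ \eta\in\Omega_j\},\qquad j=1,\dots,M.$$
Each of these has at least two elements, so $Q=0$.

For each $Q$ in the finite set of Lemma 2.1, the analytic function $h$ is therefore nonzero. It is algebraic over $F(\beta)$, where $F$ is the field generated by the rates. Its minimal equation, cleared of denominators, has a nonzero constant term in $F[\beta]$, and this term vanishes at every zero of $h$. The lower bound and the statement about exceptional values now follow from Lemma 2.1.

For the upper bound we use only (3.1) and submodularity. Split $\mathcal N$ into two parts $\mathcal N_1$ and $\mathcal N_2$, with $k=|\mathcal N_2|=\lceil N/2\rceil$. Consider the network whose nodes are the subsets of $\mathcal N_2$, with an arc from $U$ to $U\cup\{i\}$ for each $i\in\mathcal N_2\setminus U$. Let the variables $w(U,i)\ge0$ form a unit flow from $\emptyset$ to $\mathcal N_2$. For $A\subset\mathcal N_1$ and $i\in\mathcal N_2$, put
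$$y_i^A=\sum_Uw(U,i)\,f(i\mid A\cup U).$$
We introduce further variables $t_i^A$ and impose $z\ge0$ together with
$$t_i^A\ge0,\qquad t_i^A\ge z_i-y_i^A,\qquad z(A)+\sum_{i\in\mathcal N_2}t_i^A\le f(A).\tag{3.4}$$
The number of inequalities is $k2^{k-1}+(2k+1)2^{N-k}+N$, which is at most $2N2^{N/2}$.

The flow is a mixture of orderings of $\mathcal N_2$. By submodularity, $\sum_{i\in B}y^A_i\le f(A\cup B)-f(A)$ for every $B\subset\mathcal N_2$. Adding the constraints (3.4) gives $z(A\cup B)\le f(A\cup B)$. So every solution projects into $R_\beta$.

Conversely, the projection is convex, and lowering the entries of $z\geq 0$ preserves feasibility. It is thus enough to consider $z_i=f(i\mid U_i)$ for an ordering of all of $\mathcal N$. Let $w$ follow the induced ordering of $\mathcal N_2$, so that $y_i^A\ge f(i\mid A\cup U_i)$. For every $i\notin A$, define
$$t_i^A=f(i\mid U_i)-f(i\mid A\cup U_i)\ge0 .$$
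The first two constraints in (3.4) hold. So does the third, because
$$\sum_{i\in\mathcal N_2}t_i^A\le\sum_{i\notin A}t_i^A=\big(f(\mathcal N)-z(A)\big)-\big(f(\mathcal N)-f(A)\big)=f(A)-z(A).$$
**Q.E.D.**

When the rates are rational, Theorem 3.1 applies to every transcendental $\beta$, for instance $\beta=\ln2$. Our next example has integer data throughout, and equal service rates.

**Theorem 3.2:** Let $\lambda_i=2^i$, $\mu_i=1$ and $\beta=1$. Then $\mathrm{xc}(R_\beta)\ge c\,2^{N/2}/\sqrt N$ for an absolute constant $c>0$.

**Proof:** Let $K=2^N-1$. As $S$ ranges over the nonempty sets, $k=\lambda_S/2$ takes each of the values $1,\dots,K$. Equations (3.2) and (3.3) give
$$f(S)=1+k-\sqrt{k^2+1}.$$
We use Chebyshev's argument on the prime factors of $k^2+1$. Call a prime *large* if it exceeds $2K$. A large prime cannot divide $(k-k')(k+k')$ for $k\neq k'$, so it divides at most one of the numbers $k^2+1$. Each of these numbers has at most one large prime factor, counted with multiplicity. Let $M$ be the number that have one.

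The logarithm of $\prod_{k\le K}(k^2+1)$ is $2K\ln K+O(K)$. The prime 2 contributes $O(K)$. An odd prime divisor $p$ satisfies $p\equiv1\pmod4$, and each power $p^e\le K^2+1$ divides at most $2(K/p^e+1)$ of the factors. The odd primes that are not large therefore contribute at most
$$\sum_{p\le2K,\ p\equiv1\ (\mathrm{mod}\ 4)}\Big(\frac{2K\ln p}{p-1}+2\ln(K^2+1)\Big)=K\ln K+O(K).$$
Here we have used two classical estimates: there are $O(x/\ln x)$ primes up to $x$, and the sum of $(\ln p)/p$ over those congruent to 1 modulo 4 is $\frac12\ln x+O(1)$. It follows that $M\ln(K^2+1)\ge K\ln K-O(K)$, so $M\ge(\frac12-o(1))K$.

No nonempty product of these $M$ numbers is a square. Their square roots therefore generate a field of degree $2^M$ over $\mathbb Q$, with the multilinear monomials as a basis. Hence no nonzero multilinear integer polynomial vanishes at the corresponding $M$ values of $f$. Lemma 2.1 gives the result for large $N$, and decreasing $c$ covers the remaining values. **Q.E.D.**

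## IV. DISCUSSION

One might hope to escape these bounds by semidefinite programming. A *semidefinite formulation of order $k$* represents a set as an affine image of an affine section of the cone of $k\times k$ positive semidefinite matrices. Lemma 2.1 does not cover such formulations, but a very simple arm-acquiring bandit [Whi81] defeats them too.

Time is discrete, with discount factor $\alpha=e^{-\beta}$, and no arm is present initially. In each period we either idle or play one arm, which then disappears. During each period, independent Poisson numbers of arms of types $1,\dots,N$ arrive, with means $\lambda_i>0$. They are available from the next period on. The achievable region consists of the vectors of expected discounted numbers of plays of each type.

**Theorem 4.1:** Let $N\ge10$, and suppose that the sums $\lambda_S$ are distinct and less than one. For every $\beta$ outside a discrete set, every semidefinite formulation of this region has order greater than $2^{N/4}$.

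**Proof:** Give priority to a nonempty set $S$. The time between successive periods that begin with no arm in $S$ is the total progeny of a branching process with Poisson offspring of mean $\lambda_S$. Its generating function satisfies $u_S=\alpha e^{-\lambda_S(1-u_S)}$, and
$$\max z(S)=\frac1{1-\alpha}-\frac1{1-u_S}.\tag{4.1}$$
By Lagrange inversion, $y_S=\lambda_Su_S$ is the power series
$$y_S=\sum_{n\ge1}\frac{n^{n-1}}{n!}\,(c_S\alpha)^n,\qquad c_S=\lambda_Se^{-\lambda_S}.$$
The $M=2^N-1$ numbers $c_S$ are distinct and nonzero, so these series are linearly independent, by Vandermonde's determinant.

Ax's theorem [Ax71] states that if $M$ power series without constant terms are linearly independent over $\mathbb Q$, then they and their exponentials generate a field of transcendence degree at least $M+1$ over $\mathbb C$. Here $e^{y_S}=y_S/(c_S\alpha)$, so that field is contained in the one generated by $\alpha$ and the $y_S$. Hence the $M$ functions $u_S$ are algebraically independent over $\mathbb C$.

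We now count parameters, as in [GRT15]. A formulation of order $k\le2^{N/4}$ is specified by $(D+N)(D+1)$ real numbers, where $D=k(k+1)/2$. By (4.1), the vector $(u_S)$ is a semialgebraic function of these numbers and $\alpha$. For $N\ge10$ we have $(D+N)(D+1)+1<M$. Semialgebraic maps do not increase dimension, and a semialgebraic subset of $\mathbb R^M$ of dimension less than $M$ lies in the zero set of a nonzero polynomial [BCR98, Section 2.8].

Thus one fixed nonzero polynomial vanishes at $(u_S)$ whenever such a formulation exists. By algebraic independence, its value is a nonzero analytic function of $\beta$, whose zeros form a discrete set. **Q.E.D.**

All of our lower bounds concern exact descriptions, and this restriction matters. For the queue of Section III, let $W_i(t)$ be the work of class $i$ that arrives by time $t$. By the ballot theorem [Tak67], a server that sees only $S$ is idle at time $t$ with probability $E(1-\sum_{i\in S}W_i(t)/t)^+$. Hence
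$$\beta f(S)=E\min\Big\{1,\sum_{i\in S}W_i(\tau)/\tau\Big\},$$
where $\tau$ is an independent exponential time of rate $\beta$. By Hoeffding's inequality, some sample of size $O(N/\epsilon^2)$ reproduces all $2^N$ expectations to within $\epsilon$. Each sample point gives the polymatroid $\{z:\ 0\le z_i\le W_i(\tau)/\tau,\ \sum_iz_i\le1\}$. Their Minkowski average has a formulation of size $O(N^2/\epsilon^2)$ and, by the greedy formula, it yields $\beta$ times the optimal reward to within $\epsilon$ whenever the reward rates lie in $[0,1]$.

We have not determined whether general branching bandits admit approximate formulations of size polynomial in $N$ and $\log(1/\epsilon)$. Nor do we know whether the upper bound of Theorem 3.1 extends from the queue to all branching bandits.

## REFERENCES

[Ax71] J. Ax, "On Schanuel's conjectures", *Annals of Mathematics*, 93, 1971, pp. 252–268.

[BCR98] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

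[BeN96] D. Bertsimas and J. Niño-Mora, "Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems", *Mathematics of Operations Research*, 21, 1996, pp. 257–306.

[BPT94] D. Bertsimas, I. Ch. Paschalidis and J. N. Tsitsiklis, "Optimization of multiclass queueing networks: polyhedral and nonlinear characterizations of achievable performance", *Annals of Applied Probability*, 4, 1994, pp. 43–75.

[BPT95] D. Bertsimas, I. Ch. Paschalidis and J. N. Tsitsiklis, "Branching bandits and Klimov's problem: achievable region and side constraints", *IEEE Transactions on Automatic Control*, 40, 1995, pp. 2063–2075.

[CoM80] E. G. Coffman and I. Mitrani, "A characterization of waiting time performance realizable by single-server queues", *Operations Research*, 28, 1980, pp. 810–821.

[DiM96] J. D. Dixon and B. Mortimer, *Permutation Groups*, Springer, 1996.

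[Edm70] J. Edmonds, "Submodular functions, matroids, and certain polyhedra", in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69–87.

[FMP15] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization", *Journal of the ACM*, 62, 2015, article 17.

[FRT12] S. Fiorini, T. Rothvoss and H. R. Tiwary, "Extended formulations for polygons", *Discrete and Computational Geometry*, 48, 2012, pp. 658–668.

[GRT15] J. Gouveia, R. Z. Robinson and R. R. Thomas, "Worst-case results for positive semidefinite rank", *Mathematical Programming*, 153, 2015, pp. 201–212.

[HeS80] J. Heintz and M. Sieveking, "Lower bounds for polynomials with algebraic coefficients", *Theoretical Computer Science*, 11, 1980, pp. 321–330.

[Lok06] S. V. Lokam, "Quadratic lower bounds on matrix rigidity", in *Theory and Applications of Models of Computation*, Springer, 2006, pp. 295–307.

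[Rib76] K. A. Ribet, "Galois action on division points of abelian varieties with real multiplications", *American Journal of Mathematics*, 98, 1976, pp. 751–804.

[Rot13] T. Rothvoss, "Some 0/1 polytopes need exponential size extended formulations", *Mathematical Programming*, 142, 2013, pp. 255–268.

[Rot17] T. Rothvoss, "The matching polytope has exponential extension complexity", *Journal of the ACM*, 64, 2017, article 41.

[ShS97] V. Shoup and R. Smolensky, "Lower bounds for polynomial evaluation and interpolation problems", *Computational Complexity*, 6, 1997, pp. 301–311.

[ShY92] J. G. Shanthikumar and D. D. Yao, "Multiclass queueing systems: polymatroidal structure and optimal scheduling control", *Operations Research*, 40, 1992, pp. S293–S299.

[Str74] V. Strassen, "Polynomials with rational coefficients which are hard to compute", *SIAM Journal on Computing*, 3, 1974, pp. 128–149.

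[Tak67] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*, Wiley, 1967.

[Tsi94] J. N. Tsitsiklis, "A short proof of the Gittins index theorem", *Annals of Applied Probability*, 4, 1994, pp. 194–199.

[Wei88] G. Weiss, "Branching bandit processes", *Probability in the Engineering and Informational Sciences*, 2, 1988, pp. 269–278.

[Whi81] P. Whittle, "Arm-acquiring bandits", *Annals of Probability*, 9, 1981, pp. 284–292.

[Wid41] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.
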